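\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{First-Order Sample Complexity of\\ Markov Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many samples are needed to learn a nearly optimal online policy for a Metrical Task System whose requests are IID or driven by a finite Markov chain. For $n$ points, diameter $D$ and $m$ Markov states, Coester and Tudose showed that $\widetilde O(m^2nD^2/\eps^2)$ samples suffice to come within $\eps$ of the optimal cost per step $g^*$. We reduce this to $\widetilde O(mD(g^*+\eps)/\eps^2)$, still in polynomial time, with $n$ entering through a single logarithm. In particular, the number of samples needed for a multiplicative approximation is linear in $D/g^*$ rather than quadratic. We prove a lower bound that matches up to logarithmic factors. For IID requests and small $\eps$, it matches up to a constant factor whenever $D/g^*$ is at most polynomial in $n$.
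\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Metrical Task System (MTS)} \cite{BLS92} consists of a finite metric space $(M,d)$ and a server that starts at a point $s_0\in M$. In step $t$, an online algorithm sees a cost function $c_t\colon M\to[0,\infty]$, moves the server to a point $s_t$ of its choice, and is charged $d(s_{t-1},s_t)+c_t(s_t)$. Caching and $k$-server are examples, with whole configurations playing the role of points.

Most work on MTS compares an algorithm with the offline optimum on worst-case requests. Coester and Tudose \cite{CT26} recently considered requests that come from an unknown stochastic source, and showed that a policy nearly as good as the best \emph{online} policy can be learned from polynomially many samples. Their bounds are linear in the number of points, and quadratic in both the diameter and the number of states of the source.

In this work, we determine the correct dependence on all three parameters, up to logarithmic factors. The diameter is the most delicate of them. In many systems a good policy pays far less per step than the diameter: a cache of size $k$ can have diameter $k$, while its miss rate is at most $1$. An additive guarantee is then informative only if the error is below the optimal cost. We show that the square of the diameter can be replaced by the \emph{product of the diameter and the optimal cost}. In learning theory, bounds of this kind are called first-order.

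Formally, we use the model of \cite{CT26}. For \emph{Markov requests}, there is a known finite set $\X$ and an unknown distribution $\D_x$ for each $x\in\X$. Given the past, the pair $(x_t,c_t)$ has distribution $\D_{x_{t-1}}$, and both components are revealed before the server moves. The chain $(x_t)$ is irreducible, with unknown stationary distribution $p$. \emph{IID requests} are the case $|\X|=1$, where we write $\D$ for the law of $c_t$. A training observation is a source state $x$ together with a fresh pair $(x',c)\sim\D_x$. The source state is picked by the learner (\emph{conditional oracle}), drawn independently from $p$ (\emph{stationary oracle}), or equal to the state $x'$ of the previous observation (\emph{observed trajectory}).

\subsection{Our results}\label{sec:results}

Let $n=|M|\ge2$, let $D$ be the diameter of $M$, and let $m=|\X|$. Let $g^*<\infty$ be the least long-run average cost of an online policy. Throughout, $\eps\in(0,D)$, $\delta\in(0,1)$, and
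\[
g_\eps\coloneqq\min\{g^*+\eps,\;D\}.
\]
A policy is \emph{$\eps$-optimal} if its average cost is at most $g^*+\eps$. Our algorithms output deterministic stationary policies, and none of them needs to know $g^*$. Running time counts arithmetic operations.

\begin{theorem}[IID requests]\label{th:iid}
There is a polynomial-time algorithm that, with probability at least $1-\delta$, stops after
\[
O\left(\frac{D\,g_\eps}{\eps^2}\,\log\frac{nD}{g_\eps\,\delta}\right)
\]
samples from $\D$ and returns an $\eps$-optimal policy.
\end{theorem}

This is always $O\big(\frac{D^2}{\eps^2}\log\frac n\delta\big)$. The bound in \cite[Theorem 1]{CT26} is $O\big(\frac{D^2}{\eps^2}(n\log\frac D\eps+\log\frac n\delta)\big)$.

\begin{theorem}[Markov requests with oracle access]\label{th:oracle}
There is a threshold
\[
N^*=O\left(\frac{m\,D\,g_\eps}{\eps^2}\,\log\frac{nmD}{\eps\delta}\,\log^8\frac{2D}{\eps}\right)
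\]
and a polynomial-time algorithm that, given any budget of $N\ge N^*$ calls to a conditional or stationary oracle, returns an $\eps$-optimal policy with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Markov requests with observed trajectory]\label{th:trajectory}
If the chain is aperiodic with mixing time $\tau$, the same guarantee holds for one trajectory of length $N^*+\widetilde O(\tau mD/\eps)$ from an arbitrary initial state. Here $\widetilde O$ hides logarithms of $m$, $\tau$, $D/\eps$ and $1/\delta$.
\end{theorem}

Theorems 2 and 3 of \cite{CT26} have $\widetilde O(m^2nD^2/\eps^2)$ in place of $N^*$, so we save a factor of $mn\cdot D/g_\eps$ up to logarithms. No further polynomial saving is possible.

\begin{theorem}[Lower bound]\label{th:lower}
Let $n\ge3$, $m\geq1$, $0<g\le D$, $\eps\le g/1200$ and $\delta\le1/10$, and let $M$ be the uniform metric on $n$ points with diameter $D$. Consider a learner that uses at most $N$ observations, in any of the three models, and outputs a possibly randomized stationary policy. If this policy is $\eps$-optimal with probability at least $1-\delta$ on every instance with $m$ Markov states and $g^*\le g$, then
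\[
N=\Omega\left(\frac{D\,g}{\eps^2}\left(m\log n+\log\frac1\delta\right)\right).
\]
\end{theorem}

Some restriction on the output is needed here, since a policy with unbounded memory can do its learning after deployment without affecting its long-run average cost.

We mention two consequences. First, for $g^*>0$ and $\alpha\in(0,1)$, a policy of cost $(1+\alpha)g^*$ can be learned from $\widetilde O\big(\frac{m}{\alpha^2}\cdot\frac{D}{g^*}\big)$ oracle calls. Second, $k$-server on $\ell$ points of diameter $1$ has $\log n\le k\log\ell$, $D\le k$ and $g^*\le1$. Hence $\widetilde O(mk^2\log\ell/\eps^2)$ calls suffice for $\eps<1$. This answers the question in \cite{CT26} of whether the sample complexity can be polynomial in the natural parameters of such a problem. It does not answer their question about running time.

\subsection{Related work}\label{sec:related}

\paragraph{Adversarial and stochastic MTS.}
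Against an adversary, the optimal deterministic competitive ratio is $2n-1$ \cite{BLS92}, and the optimal randomized ratio is $\Theta(\log^2n)$ on the hardest metrics \cite{BCLL21,BCR23}. Comparison with the best online policy under Markov requests goes back to Markov paging \cite{KPR00}. The work closest to ours is \cite{CT26}, from which we take the model and the optimality equations. Its algorithm runs Halpern iteration on an empirical Bellman operator, and its analysis estimates that operator uniformly over all inputs.

\paragraph{Variance reduction for MDPs and fixed points.}
Uniform estimation can be avoided by using fresh samples to estimate the change between iterates, as in \cite{NLST17}. Lee, Bravo and Cominetti \cite{LBC25} combine this with Halpern iteration for average-reward Markov decision processes (MDPs). Diakonikolas \cite{Dia26} treats general maps that are non-expansive for every sample, with polylogarithmic dependence on the dimension in the maximum norm. Pla et al.\ \cite{PRAP26} use variance reduction for discounted MDPs with IID exogenous contexts, and avoid polynomial dependence on the number of states. A logarithmic dependence on $n$ is therefore to be expected. However, these bounds are governed by the range of the costs and values, and in our setting they remain at least quadratic in $D/\eps$ when $g^*$ is small.

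We use several ideas from this literature. Monotone value iteration with one-sided estimates is due to Sidford et al.\ \cite{SWWY18}, and limiting the change per iteration is due to Jin et al.\ \cite{JKSW24}. Phases with a fixed anchor appear in \cite{Dia26}. The dyadic decomposition of time in Section~\ref{sec:markov} is the one used by Chen, Lu and Zhang \cite{CLZ26} to obtain optimal model-free bounds for tabular MDPs. They use optimistic iterates whose change per step is capped. In Section~\ref{sec:markov} the iterates are pessimistic and uncapped, which calls for a different analysis.

\paragraph{First-order and variance-dependent bounds.}
Bounding the total variance along the trajectory of a policy is a standard technique since \cite{AMK13}. Regret bounds for tabular MDPs that scale with the optimal cost or with a variance appear, for example, in \cite{LLWZ20,ZZC26}. They are polynomial in the number of states. Our use of entropy in place of variance is in the spirit of the entropy method for harmonic functions \cite{BDKY15}, and we combine it with a stopping-time argument of Calder\'on--Zygmund type \cite{CZ52}.

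\section{Preliminaries}\label{sec:prelim}

\paragraph{Policies and Bellman operators.}
The cost of a policy $\pi$ is
\[
g(\pi)\coloneqq\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T\big(d(s_{t-1},s_t)+c_t(s_t)\big).
\]
The policy is \emph{stationary} if the law of $s_t$ given the past depends only on $(s_{t-1},c_t,x_t)$. Replacing every request $c$ by $c-\min c$ lowers the cost of all policies by the same amount, and our upper bounds are nondecreasing in $g^*$ up to constant factors. When proving them, we may thus assume $\min c=0$. Then $g^*\le D$ and $g_\eps\ge\max\{g^*,\eps\}$.

Let $\Lip$ be the set of $1$-Lipschitz functions on $M$. Inequalities between functions, and maxima and minima of two functions, are pointwise. The Bellman operator of a request is
\[
B^cu(s)\coloneqq\min_{s'\in M}\{d(s,s')+c(s')+u(s')\}.
\]
Directly from the definition, for $u,v\in\Lip$,
\begin{equation}\label{eq:basic}
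B^cu\in\Lip,\qquad u\le B^cu\le D+\max u,\qquad \min(u-v)\le B^cu-B^cv\le\max(u-v).
\end{equation}
In particular, $B^c$ is monotone. For any $f\colon M\to\reals$, the function $\env f(s)\coloneqq\min_{s'}\{d(s,s')+f(s')\}$ is the largest member of $\Lip$ below $f$.

For $u=(u_x)_{x\in\X}$, put $(\bar Bu)_x\coloneqq\E_{(x',c)\sim\D_x}[B^cu_{x'}]$. The policy $\pi_u$ responds to $(x',c)$ by moving from $s$ to a minimizer in $B^cu_{x'}(s)$, with ties broken in a fixed order. By \cite[Claims 10 and 11]{CT26}, there exist $u^*$ and $\lambda^*\in\reals^\X$ with
\begin{equation}\label{eq:opt}
(\bar Bu^*)_x=u^*_x+\lambda^*_x\qquad\text{for all }x\in\X,
\end{equation}
and every such pair satisfies $g^*=g(\pi_{u^*})=\sum_xp_x\lambda^*_x$. Equation \eqref{eq:opt} implies $u^*_x\in\Lip$.

\paragraph{Certificates.}
A \emph{certificate} is a pair $(u,\lambda)\in\Lip^\X\times\reals^\X$ such that $(\bar Bu)_x\le u_x+\lambda_x$ for all $x$. Its \emph{value} is $\bar\lambda\coloneqq\sum_xp_x\lambda_x$. Every certificate satisfies
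\begin{equation}\label{eq:cert}
g^*\le g(\pi_u)\le\bar\lambda .
\end{equation}
Indeed, $\pi_u$ pays $B^{c_t}u_{x_t}(s_{t-1})-u_{x_t}(s_t)$ in step $t$. In expectation this is at most $\lambda_{x_{t-1}}+u_{x_{t-1}}(s_{t-1})-u_{x_t}(s_t)$, and the terms involving $u$ telescope. Both of our algorithms start from the certificate $u=0$, $\lambda=D$, and lower its value in phases.

We will use the following standard form of the Chernoff bound.

\begin{claim}[Adapted sums]\label{cl:chernoff}
Let $Z_1,Z_2,\ldots\in[0,b]$ be adapted to a filtration $(\mathcal F_i)$, and let $S_t=\sum_{i\le t}Z_i$ and $A_t=\sum_{i\le t}\E[Z_i\mid\mathcal F_{i-1}]$. For $\theta\in(0,1]$ and $L>0$, with probability at least $1-2e^{-L}$ we have $|S_t-A_t|\le\theta A_t+bL/\theta$ for all $t$.
\end{claim}
\begin{proof}
We have $e^y\le1+y+y^2$ for $|y|\le1$, and $Z_i^2\le bZ_i$. So for either sign, $\exp\big((\pm\theta(S_t-A_t)-\theta^2A_t)/b\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.
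\end{proof}

\paragraph{Overview of techniques.}
For IID requests and a nearly optimal certificate, $B^cu(s)-u(s)$ lies in $[0,2D]$ and has mean $O(g_\eps)$. About $Dg_\eps/\eps^2$ samples therefore suffice to estimate this mean for \emph{one} function $u$. The difficulty is that $u$ must move a distance of order $D$, adaptively, within the same budget. We add an increasing ramp to the quantity of interest and clip it from below. This expresses its mean as a telescoping sum of small \emph{nonnegative} terms, which can be estimated with one fresh sample each and to a small relative error.

For Markov requests, nonnegativity is lost, and variances are small only on average over the states visited by the optimal policy. We measure progress under this distribution. The Lipschitz property makes the difference of any two iterates almost a martingale along the optimal trajectory, which bounds its conditional entropy. A deterministic inequality then converts these entropy bounds into a bound on the average estimation error.

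\paragraph{Paper organization.}
Section~\ref{sec:iid} proves Theorem~\ref{th:iid}. Section~\ref{sec:markov} treats Markov requests, with supporting proofs in Appendix~\ref{app:markov}. Section~\ref{sec:lower} proves the lower bound.

\section{IID requests}\label{sec:iid}

In this section we drop the index $x$, and $c_1,c_2,\ldots$ denote independent samples from $\D$. We first show how to track the residual $r_t\coloneqq\bar Bv_t-v_t$ of a slowly changing sequence $v_0,\ldots,v_T\in\Lip$. Fix $\eta,\gamma>0$, and assume that
\begin{equation}\label{eq:slow}
v_t\text{ is determined by }c_1,\ldots,c_{t-1},\qquad v_{t-1}-\eta\le v_t\le v_{t-1}.
\end{equation}
Let $\mathcal A$ consist of the numbers $2D,\,2D+\gamma,\,2D+2\gamma,\ldots$ that are at most $T\eta$. Writing $y_+=\max\{y,0\}$, define for $a\in\mathcal A$
\[
G_t(c,s)\coloneqq B^cv_t(s)-v_t(s)+t\eta,\qquad
S^a_t(s)\coloneqq\sum_{i=1}^t\Big[\big(G_i(c_i,s)-a\big)_+-\big(G_{i-1}(c_i,s)-a\big)_+\Big].
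\]
For $t\ge2D/\eta$, let $a(t)$ be the largest element of $\mathcal A$ that is at most $t\eta$. Our estimate of $r_t$ is
\[
\widehat r_t\coloneqq S_t^{a(t)}-\big(t\eta-a(t)\big).
\]

\begin{claim}[Tracking the residual]\label{cl:track}
Assume \eqref{eq:slow}, and let $\theta\in(0,1]$ and $L>0$. With probability at least $1-2n|\mathcal A|e^{-L}$,
\[
|\widehat r_t-r_t|\le\theta(r_t+\gamma)+2\eta L/\theta\qquad\text{for all }2D/\eta\le t\le T.
\]
\end{claim}
\begin{proof}
Fix $s$ and $a$. By \eqref{eq:basic} and \eqref{eq:slow}, both $B^cv_i(s)-B^cv_{i-1}(s)$ and $v_i(s)-v_{i-1}(s)$ lie in $[-\eta,0]$. Hence $0\le G_i-G_{i-1}\le2\eta$, and every summand of $S^a_t(s)$ lies in $[0,2\eta]$.

The functions $G_i$ and $G_{i-1}$ are determined before $c_i$ is drawn. The conditional expectations of the summands therefore telescope to
\[
A^a_t(s)=\E_{c\sim\D}\big(G_t(c,s)-a\big)_+-\E_{c\sim\D}\big(G_0(c,s)-a\big)_+ .
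\]
By \eqref{eq:basic}, we have $G_0\le2D\le a$ and $G_t\ge t\eta$. So whenever $a\le t\eta$, we get $A_t^a(s)=r_t(s)+t\eta-a$. For $a=a(t)$, this gives $\widehat r_t-r_t=S_t^a-A_t^a$ and $A_t^a\le r_t+\gamma$. The claim follows from Claim~\ref{cl:chernoff} and a union bound over $s$ and $a$.
\end{proof}

We now use this estimator inside a monotone iteration.

\begin{claim}[Halving the gap]\label{cl:halve}
Let $\Delta\in(0,D]$ and $\delta'\in(0,1)$. Suppose we are given a certificate $(u,\lambda)$ with $\lambda\le\min\{D,g^*+\Delta\}$, and let $\gamma\coloneqq\max\{\lambda,\Delta\}$. From $O\big(\frac{D\gamma}{\Delta^2}\log\frac{nD}{\gamma\delta'}\big)$ samples, we can compute a pair $(u',\lambda')$ with $\lambda'\le\lambda$ that, with probability at least $1-\delta'$, is a certificate with $\lambda'\le g^*+\Delta/2$.
\end{claim}
\begin{proof}
Set
\[
L\coloneqq\log\frac{34nD}{\gamma\delta'},\quad K\coloneqq\left\lceil\frac{1024D\gamma L}{\Delta^2}\right\rceil,\quad \eta\coloneqq\frac DK,\quad T\coloneqq18K,\quad\beta\coloneqq\frac{\Delta}{16D}.
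\]
We imitate the iteration of the monotone map $F$ below, using the estimate $\widehat F_t$ in place of $Fv_t$:
\[
Fv\coloneqq\frac{\bar Bv+\beta u-\lambda}{1+\beta},\qquad
\widehat F_t\coloneqq\frac{v_t+\widehat r_t+\Delta/8+\beta u-\lambda}{1+\beta}.
\]
Note that $Fv\in\Lip$, because up to a constant it is a convex combination of members of $\Lip$. The algorithm sets $v_0=\dots=v_{2K}=u$ and, for $2K\le t<T$,
\[
v_{t+1}\coloneqq\env\max\big\{v_t-\eta,\ \min\{v_t,\widehat F_t\}\big\}.
\]
It returns $u'\coloneqq v_T$ and $\lambda'\coloneqq\lambda-\beta\min(u-v_T)$.

This sequence always satisfies \eqref{eq:slow}, and $|\mathcal A|\le17D/\gamma$. Apply Claim~\ref{cl:track} with $\theta=\Delta/(32\gamma)$, so that $2\theta\gamma=\Delta/16$ and $2\eta L/\theta\le\Delta/16$. With probability at least $1-\delta'$, every $t\ge2K$ with $r_t\le\lambda$ has $|\widehat r_t-r_t|\le\Delta/8$, and hence
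\begin{equation}\label{eq:sandwich}
Fv_t\le\widehat F_t\le Fv_t+\frac{\Delta/4}{1+\beta}.
\end{equation}
We assume this event from now on.

\emph{Validity.} We show by induction that $Fv_t\le v_t$, or equivalently,
\begin{equation}\label{eq:inv-iid}
r_t\le\lambda-\beta(u-v_t).
\end{equation}
For $t=2K$, this says that $(u,\lambda)$ is a certificate. If it holds for $t$, then $r_t\le\lambda$, so \eqref{eq:sandwich} applies and $\min\{v_t,\widehat F_t\}\ge Fv_t$. Since $Fv_t\in\Lip$, we obtain $v_{t+1}\ge Fv_t\ge Fv_{t+1}$. For $t=T$, inequality \eqref{eq:inv-iid} shows that $(u',\lambda')$ is a certificate.

\emph{Progress.} Shift $u^*$ so that $\min(u^*-u)=0$. Then $u\le u^*\le u+2D$. The numbers $y_t\coloneqq\min(u^*-v_t)$ are nondecreasing, and $y_{2K}=0$. Let $\Gamma\coloneqq\lambda-g^*-\Delta/4$. From $v_t\le u^*-y_t$ we get $\bar Bv_t\le u^*+g^*-y_t$, so \eqref{eq:sandwich} yields
\[
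\widehat F_t\le u^*-\frac{y_t+\Gamma}{1+\beta}.
\]
If $\beta y_t\le\Gamma-2\eta$, the right side is at most $u^*-y_t-\eta$. The same bound holds for $v_t-\eta$, and so $y_{t+1}\ge y_t+\eta$. This condition cannot hold in all $16K$ steps together with $\beta y_T\le\Gamma-2\eta$, since then $\beta y_T\ge16\beta D=\Delta>\Gamma$. By monotonicity of $y_t$, we conclude that $\beta y_T>\Gamma-2\eta$. Using $\eta\le\Delta/16$,
\[
\lambda'\le\lambda-\beta(y_T-2D)\le g^*+\frac\Delta4+2\eta+\frac\Delta8\le g^*+\frac\Delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Let $J\coloneqq\lceil\log_2(D/\eps)\rceil$. Starting from the certificate $(0,D)$, apply Claim~\ref{cl:halve} for $i=J,J-1,\ldots,1$, with fresh samples, $\Delta=2^{i-J}D$ and $\delta'=2^{-i}\delta$. With probability at least $1-\delta$, all phases succeed. The last certificate then has value at most $g^*+\eps$, so its policy is $\eps$-optimal by \eqref{eq:cert}.

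On this event, phase $i$ has $2^{i-1}\eps<\Delta\le2^i\eps$ and $g_\eps/2\le\gamma\le2^ig_\eps$. The total number of samples is therefore
\[
\sum_{i\ge1}O\left(2^{-i}\,\frac{Dg_\eps}{\eps^2}\Big(i+\log\frac{nD}{g_\eps\delta}\Big)\right)=O\left(\frac{Dg_\eps}{\eps^2}\log\frac{nD}{g_\eps\delta}\right).
\]
Each sample is processed once, with $O(n^2+nD/\eps)$ operations.
\end{proof}

\section{Markov requests}\label{sec:markov}

We abbreviate $z=(x,s)$, $u(z)=u_x(s)$, $\xi=(x',c)$ and $B^\xi u=B^cu_{x'}$. A vector in $\reals^\X$ is also viewed as a function of $z$, and $\env$ acts separately for each $x$. We write $P$ for the transition matrix of the chain. Fix
\[
H\coloneqq2\left\lceil\log_2\frac D\eps\right\rceil+10,\qquad T\coloneqq2^H,\qquad R\coloneqq2DH,\qquad Q\coloneqq26\left\lceil27\log\frac{4nmTH}\delta\right\rceil .
\]
All three observation models reduce to the following lemma.

\begin{lemma}[Learning from fixed quotas]\label{lem:quota}
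Let $K_0$ be a sufficiently large absolute constant, and let $N_0\coloneqq K_0H^8Q\,Dg_\eps/\eps^2$. Suppose we have $N_x$ samples from each $\D_x$, all independent, where the integers $N_x\geq0$ are fixed and satisfy
\begin{equation}\label{eq:quota}
\sum_{x:N_x>0}\frac{p_x}{N_x}\le\frac1{N_0},\qquad p_0\coloneqq\sum_{x:N_x=0}p_x\le\frac{\eps}{K_0HD}.
\end{equation}
Then, without knowing $p$ or $g^*$, we can compute in polynomial time a policy that is $\eps$-optimal with probability at least $1-\delta$.
\end{lemma}

We need lower estimates of means that adapt to an unknown variance. For a random variable $X\ge0$ and an integer $k\ge0$, draw $Q$ batches of $k$ independent copies of $X$, and divide each batch sum by $k+1$. Let $\low_k(X)$ be the $(Q/26)$-th smallest of these numbers. In particular, $\low_0(X)=0$. The next claim follows from an inequality of Feige \cite{Fei06}, as shown in Appendix~\ref{app:estimates}.

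\begin{claim}[One-sided estimates]\label{cl:low}
If $X\geq 0$ has finite variance, then with probability at least $1-2e^{-Q/700}$,
\[
0\le\E X-\low_k(X)\le10\sqrt{\frac{\Var X}{k+1}}+\frac{\E X}{k+1}.
\]
\end{claim}

Put $\nu_x\coloneqq N_x/(H(H+2)Q)$. For a nonnegative function $X$ of $\xi$ and a weight $\omega\in(0,1]$, we write $\low_{x,\omega}(X)$ for $\low_k(X)$ with $k=\lfloor\omega\nu_x\rfloor$, computed from previously unused samples of $\D_x$. When $X$ depends on a point $s$, the same samples serve all $s\in M$. Note that $k+1\ge\omega\nu_x$.

In \eqref{eq:inv-iid}, lowering $u$ by $w$ earned a reduction of $\beta w$ in $\lambda$. Now the possible improvement may be concentrated on a few Markov states, and a linear rule would let $u$ fall very far there. We use an exponential rule instead. Let $\zeta\coloneqq5D/(T-1)$. Let $\phi$ vanish on $(-\infty,0]$ and interpolate linearly between the values $\phi(2Dj)=\zeta(2^j-1)$ for $j=0,1,\ldots$ Then
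\begin{equation}\label{eq:phi}
\phi(R)=5D,\qquad\phi(w+2D)=2\phi(w)+\zeta\ \ \text{for }w\ge0,\qquad \frac RT+\zeta\le\frac{(2H+10)D}{2^H}\le\frac\eps8 .
\end{equation}
The map $y\mapsto y-\phi(a-y)$ is an increasing bijection of $\reals$. Let $\Phi(a,b)$ be the point that it maps to $b$. The function $\Phi$ is nondecreasing in both arguments, and $\Phi(a+y,b+y)=\Phi(a,b)+y$. Applied pointwise to two members of $\Lip$, it therefore gives a member of $\Lip$.

Let $\I$ be the set of dyadic integer intervals $(j2^i,(j+1)2^i]\subseteq(0,T]$ with $0\le i<H$, and let $\omega_I\coloneqq|I|/T$. For $0\le t<T$, the binary expansion of $t$ partitions $(0,t]$ into intervals of $\I$ of strictly decreasing lengths. Call this partition $\I_t$. An interval $I=(a,b]$ can belong to $\I_t$ only if $b\le t<b+|I|$.

\paragraph{One phase.}
Fix a point $o\in M$. A certificate is \emph{anchored} if $u_x(o)=0$ and $\lambda_x\le3D$ for all $x$. By \eqref{eq:basic}, an anchored certificate satisfies
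\begin{equation}\label{eq:anchored}
|u|\le D,\qquad -D\le B^\xi u\le2D,\qquad\lambda_x\ge(\bar Bu)_x(o)\ge0 .
\end{equation}
A phase takes an anchored certificate $(u,\lambda)$ and does the following.
\begin{enumerate}
\item Set $v_0\coloneqq u$ and $\widehat B_0(x,s)\coloneqq2D-\low_{x,1}\big(2D-B^\xi u(s)\big)$.
\item For $t=0,\ldots,T-1$, set
\[
\widehat B_t\coloneqq\widehat B_0-\sum_{I\in\I_t}\widehat W_I,\qquad v_{t+1}\coloneqq\env\min\big\{v_t,\ \Phi(u,\widehat B_t-\lambda)\big\}.
\]
Here, for $I=(a,b]$, we let $W_I(s,\xi)\coloneqq B^\xi v_a(s)-B^\xi v_b(s)\geq0$. The estimate $\widehat W_I(x,s)\coloneqq\low_{x,\omega_I}(W_I(s,\cdot))$ is computed once, as soon as $v_b$ is known.
\item Set $w\coloneqq u-v_T$, $\ell_x\coloneqq\phi(\min w_x)$ and $h_x\coloneqq w_x(o)$. If some $h_x$ exceeds $R$, abort. Otherwise return
\[
u'\coloneqq v_T+h,\qquad\lambda'_x\coloneqq\min\big\{3D,\ \lambda_x-\ell_x+\widehat h_x-h_x\big\},\quad\text{where }\widehat h_x\coloneqq R-\low_{x,1}(R-h_{x'}).
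\]
\end{enumerate}
We call the phase \emph{accurate} if all of its estimates satisfy the inequalities of Claim~\ref{cl:low}. In that case the errors
\[
e_t\coloneqq\widehat B_t-\bar Bv_t\qquad\text{and}\qquad e'\coloneqq\widehat h-Ph
\]
are nonnegative, because $B^\xi v_t=B^\xi u-\sum_{I\in\I_t}W_I$.

\begin{claim}[Validity]\label{cl:valid}
In an accurate phase, every $(v_t,\lambda)$ is a certificate and $0\le u-v_t\le R$. The phase does not abort, and $(u',\lambda')$ is an anchored certificate.
\end{claim}
\begin{proof}
Let $Fv\coloneqq\Phi(u,\bar Bv-\lambda)$. This map is monotone and takes values in $\Lip^\X$. The inequality $Fv_t\le v_t$ is equivalent to
\begin{equation}\label{eq:inv}
\bar Bv_t-v_t\le\lambda-\phi(u-v_t),
\end{equation}
which holds for $t=0$. If it holds for $t$, then $e_t\ge0$ gives $v_{t+1}\ge Fv_t\ge Fv_{t+1}$. So \eqref{eq:inv} holds for all $t$, and each $(v_t,\lambda)$ is a certificate.

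Let $z=(x,s)$ maximize $u-v_t$, with maximum $y$. Then $\bar Bv_t\ge\bar Bu-y$ and $v_t(z)=u(z)-y$. By \eqref{eq:inv} and \eqref{eq:anchored}, $\phi(y)\le\lambda_x+u(z)-\bar Bu(z)\le5D=\phi(R)$. Hence $y\le R$.

Finally, $u'_x(o)=0$ and $\bar Bu'=\bar Bv_T+Ph$. Thus \eqref{eq:inv} gives $\bar Bu'-u'\le\lambda-\ell+\widehat h-h$. We also have $\bar Bu'-u'\le3D$, since $|u'|\le D$.
\end{proof}

To measure progress, consider the finite Markov chain $(x_t,s_t)$ induced by $\pi_{u^*}$, and let $\mu$ be any stationary distribution of it. Its marginal on $\X$ is $p$. For the rest of this section, the training data are fixed and $\E$ refers to the following experiment. Draw $z=(x,s)\sim\mu$ and $\xi=(x',c)\sim\D_x$, let $s'$ be the point to which $\pi_{u^*}$ moves, and put $z'=(x',s')$. Then $z'\sim\mu$.

\begin{claim}[Slack along the optimal policy]\label{cl:slack}
For a certificate $(v,\lambda)$, let $\sigma_v\coloneqq v+\lambda-\bar Bv\ge0$. Then
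\[
\E\,|B^\xi v(s)-v(z')|\le g^*\qquad\text{and}\qquad\bar\lambda-g^*\le\E\,\sigma_v(z)\le2\bar\lambda .
\]
\end{claim}
\begin{proof}
Let $\chi\coloneqq d(s,s')+c(s')=B^\xi u^*(s)-u^*(z')$. By \eqref{eq:opt} and stationarity, $\E\chi=g^*$. The definition of $B^c$ gives $B^\xi v(s)\le v(z')+\chi$. By \eqref{eq:basic} and the Lipschitz property, $B^\xi v(s)\ge v_{x'}(s)\ge v(z')-\chi$. This proves the first bound. The second follows from $\E\sigma_v(z)=\bar\lambda-\E[B^\xi v(s)-v(z')]$ and $g^*\le\bar\lambda$.
\end{proof}

\begin{claim}[Progress]\label{cl:progress}
Let $\mathcal E\coloneqq\E\big[\frac1T\sum_{t<T}e_t(z)+e'_x\big]$. In an accurate phase,
\[
\bar\lambda'-g^*\le\frac{\bar\lambda-g^*}2+\frac\eps{16}+\mathcal E .
\]
\end{claim}
\begin{proof}
From $v_{t+1}\le\Phi(u,\widehat B_t-\lambda)$ we get $v_{t+1}-\phi(u-v_{t+1})\le\bar Bv_t+e_t-\lambda$. Each $w_x$ varies by at most $2D$ over $M$, so \eqref{eq:phi} gives $\phi(u-v_{t+1})\le\phi(w)\le2\ell+\zeta$. Therefore
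\[
\sigma_{v_t}\le(v_t-v_{t+1})+2\ell+\zeta+e_t .
\]
Average over $t<T$ and $z\sim\mu$. By Claims~\ref{cl:valid} and~\ref{cl:slack},
\[
\bar\lambda-g^*\le\frac RT+\zeta+2\,\E\ell_x+\frac1T\sum_{t<T}\E e_t(z).
\]
Substituting the resulting lower bound on $\E\ell_x$ into $\bar\lambda'\le\bar\lambda-\E\ell_x+\E e'_x$, and using \eqref{eq:phi}, proves the claim.
\end{proof}

The main estimate, proved in Appendix~\ref{app:error}, says that $\mathcal E$ scales with $\sqrt{D\bar\lambda}$ rather than with $D$.

\begin{claim}[Average estimation error]\label{cl:error}
Let $\kappa\coloneqq\sum_{x:N_x>0}p_x/\nu_x$. In an accurate phase,
\[
\mathcal E=O\left(\sqrt{H^6D\bar\lambda\kappa}+H^2D\kappa+HDp_0\right).
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
Run $H$ phases from the anchored certificate $(0,D)$, and return the policy of the last certificate. The intervals of any one length in $\I$ have total weight $1$. A phase thus uses at most $(H+2)Q\nu_x=N_x/H$ samples from $\D_x$. The running time is polynomial because $T=O(D^2/\eps^2)$ and $\Phi$ is piecewise linear.

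There are at most $2nmTH$ estimates in total. Each concerns a function that is determined before its samples are used. By Claim~\ref{cl:low} and the choice of $Q$, all phases are accurate with probability at least $1-\delta$.

Consider an accurate phase, and let $\Delta=\bar\lambda-g^*\geq0$. By \eqref{eq:quota}, $H^6D\kappa\le2\eps^2/(K_0g_\eps)$. Since $g_\eps\ge\max\{g^*,\eps\}$,
\[
H^6D\bar\lambda\kappa\le\frac{2}{K_0}(\eps^2+\eps\Delta)\le\frac2{K_0}(\eps+\Delta)^2,\qquad H^2D\kappa\le\frac{2\eps}{K_0},\qquad HDp_0\le\frac\eps{K_0}.
\]
For large $K_0$, Claim~\ref{cl:error} gives $\mathcal E\le(\eps+\Delta)/16$. By Claim~\ref{cl:progress}, the next gap is at most $\frac58\Delta+\frac\eps8$. After $H$ phases the gap is at most $(5/8)^HD+\eps/3\le\eps$, and \eqref{eq:cert} completes the proof.
\end{proof}

Theorems~\ref{th:oracle} and~\ref{th:trajectory} follow once we choose quotas that satisfy \eqref{eq:quota}. We do this in Appendix~\ref{app:collect}.

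\section{Lower bound}\label{sec:lower}

Even a stationary policy can store information in the position of the server, and so keep learning after deployment. Our instances erase this information by repeatedly forcing the server to one point.

Let $M=\{o,1,\ldots,k\}$ with $k=n-1\geq2$ and all distances equal to $D$. Put $q\coloneqq g/(3D)$ and $\alpha\coloneqq288\eps/g\le1/4$. An instance is specified by a hidden vector $i\in\{1,\ldots,k\}^\X$. In Markov state $x$, the next request has one of four types.
\begin{itemize}
\item \emph{Reset}, with probability $q$: the cost is $0$ at $o$ and $\infty$ elsewhere.
\item \emph{Leave}, with probability $q$: the cost is $\infty$ at $o$ and $0$ elsewhere.
\item \emph{Test}, with probability $q$: the cost is $0$ at $o$. The other points independently cost $D/2$ or $0$. The probability of $D/2$ is $1/2-\alpha$ at $i_x$ and $1/2$ elsewhere.
\item \emph{Idle}, with probability $1-3q$: the cost is $0$ everywhere.
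\end{itemize}
At a reset, the next Markov state is uniform on $\X$. Otherwise it remains $x$. The chain is irreducible and aperiodic, and $p$ is uniform.

\begin{claim}[Good policies reveal the hidden vector]\label{cl:decode}
Every such instance has $g^*\le g$. There is a map from stationary policies to vectors $\widehat i$, not depending on $i$, such that for every $\eps$-optimal policy, $\widehat i$ differs from $i$ in at most $m/8$ coordinates.
\end{claim}
\begin{proof}
Let $u_x(i_x)=0$, $u_x(o)=-b$ with $b\coloneqq(1-2\alpha)D/8$, and $u_x(s)=\alpha D/2$ otherwise. These values differ by at most $D/4$. So in $B^cu_{x'}(s)$, staying is optimal whenever $c(s)<\infty$. The values of $(\bar Bu-u)_x$ at $o$, at $i_x$ and at any other point are, respectively,
\[
q(D+b),\qquad q(D-b)+q\frac D2\Big(\frac12-\alpha\Big),\qquad q\Big(D-b-\frac{\alpha D}2\Big)+q\frac D4 .
\]
All three are equal. Hence $u$ solves \eqref{eq:opt}, and $g^*=q(D+b)\le g$.

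Define the \emph{excess} of step $t$ as $d(s_{t-1},s_t)+c_t(s_t)+u_{x_t}(s_t)-B^{c_t}u_{x_t}(s_{t-1})\ge0$. By telescoping, $g(\pi)-g^*$ is the long-run average expected excess. A \emph{round} is a reset, followed by any number of idle requests, followed by a leave. Rounds are disjoint and have long-run frequency $q/3$. The Markov state during a round is uniform and independent of its length.

A policy of finite cost is at $o$ after each reset. Suppose it ends a round in Markov state $x$ at a point other than $i_x$. Then it either moved during an idle request, with excess at least $3D/4$, or moved from $o$ to a wrong point at the leave, with excess $\alpha D/2$. Let $f_x(j)$ be the probability that the policy, starting from $o$ after the reset, ends a round in state $x$ at the point $j$. For a stationary policy, $f_x$ is determined by the policy and $q$ alone, and
\[
g(\pi)-g^*\ge\frac q3\cdot\frac{\alpha D}2\cdot\frac1m\sum_x\big(1-f_x(i_x)\big)=\frac{16\eps}m\sum_x\big(1-f_x(i_x)\big).
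\]
Let $\widehat i_x$ maximize $f_x$ over $\{1,\ldots,k\}$. If $\widehat i_x\ne i_x$, then $f_x(i_x)\le1/2$. For an $\eps$-optimal policy, this can happen for at most $m/8$ states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use a standard change of measure. Let $\Prob_i$ be the joint law of the observations and the output on instance $i$, and let $\Prob_0$ be this law when all test costs are unbiased. Let $E_i$ be the event that $\widehat i$ differs from $i$ in at most $m/8$ coordinates. By Claim~\ref{cl:decode}, $\Prob_i(E_i)\ge1-\delta$.

For fixed $\widehat i$, the fraction of vectors $i$ this close to it is at most $\binom m{\lfloor m/8\rfloor}k^{-7m/8}\le(8e)^{m/8}k^{-7m/8}\le k^{-m/4}$. So some $i$ has $\Prob_0(E_i)\le k^{-m/4}<0.85$.

Given the past, an observation differs between $\Prob_i$ and $\Prob_0$ only in one coordinate of a test request. The divergence between Bernoulli laws with means $1/2$ and $1/2-\alpha$ is at most $6\alpha^2$ in either direction. By the chain rule, in each observation model both $\KL(\Prob_i\|\Prob_0)$ and $\KL(\Prob_0\|\Prob_i)$ are at most $\Lambda\coloneqq6Nq\alpha^2$. Data processing for $E_i$ and its complement, together with Pinsker's inequality, gives
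\[
\Lambda\ge0.9\cdot\frac m4\log k-\log2,\qquad\Lambda\ge0.15\log\frac1\delta-\log2,\qquad\Lambda\ge2(0.9-0.85)^2 .
\]
Together these imply $\Lambda=\Omega(m\log n+\log(1/\delta))$. Finally, $1/(q\alpha^2)=\Theta(Dg/\eps^2)$.
\end{proof}

\section{Limitations and conclusion}\label{sec:conclusion}

Up to logarithmic factors, learning an $\eps$-optimal stationary policy from oracle access takes $mDg/\eps^2$ samples on instances with optimal cost at most $g$, for $\eps$ below a small constant multiple of $g$.

Some gaps remain. For IID requests, the upper bound has $\log(nD/(g\delta))$ where the lower bound has $\log(n/\delta)$. For Markov requests, we have not optimized the factor $\log^8(2D/\eps)$. When $n$, $m$ and $D/g^*$ are all constant, the bounds of \cite{CT26} have fewer logarithms. The mixing-time term in Theorem~\ref{th:trajectory} equals theirs up to logarithms, and we prove no lower bound for it. We have not evaluated the algorithms experimentally.

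Our running times are polynomial in $n$, and hence exponential in $k$ for $k$-server. We leave open the question from \cite{CT26} of computing a constant-factor approximation for Markov $k$-server in polynomial time.

\begin{thebibliography}{SWWY18}

\bibitem[AMK13]{AMK13} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.

\bibitem[BCLL21]{BCLL21} S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. \emph{SIAM Journal on Computing}, 50(3), 2021.

\bibitem[BCR23]{BCR23} S.~Bubeck, C.~Coester, and Y.~Rabani. The randomized $k$-server conjecture is false! In \emph{STOC}, 2023.

\bibitem[BDKY15]{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability}, 43(5), 2015.

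\bibitem[BLS92]{BLS92} A.~Borodin, N.~Linial, and M.~E. Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4), 1992.

\bibitem[CLZ26]{CLZ26} Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem[CT26]{CT26} C.~Coester and A.~Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.

\bibitem[CZ52]{CZ52} A.~P. Calder\'on and A.~Zygmund. On the existence of certain singular integrals. \emph{Acta Mathematica}, 88, 1952.

\bibitem[Dia26]{Dia26} J.~Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097, 2026.

\bibitem[Fei06]{Fei06} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[JKSW24]{JKSW24} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

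\bibitem[KPR00]{KPR00} A.~R. Karlin, S.~J. Phillips, and P.~Raghavan. Markov paging. \emph{SIAM Journal on Computing}, 30(3), 2000.

\bibitem[LBC25]{LBC25} J.~Lee, M.~Bravo, and R.~Cominetti. Near-optimal sample complexity for MDPs via anchoring. In \emph{ICML}, 2025.

\bibitem[LLWZ20]{LLWZ20} C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.

\bibitem[LP17]{LP17} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem[NLST17]{NLST17} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem[PRAP26]{PRAP26} C.~Pla, H.~Richard, M.~Abeille, and V.~Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

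\bibitem[SWWY18]{SWWY18} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In \emph{SODA}, 2018.

\bibitem[ZZC26]{ZZC26} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:markov}}\label{app:markov}

\subsection{One-sided estimation of a mean}\label{app:estimates}

Feige's inequality \cite[Theorem 1]{Fei06} implies that the sum of $k$ independent nonnegative random variables, each with mean $1$, is smaller than $k+1$ with probability at least $1/13$.

\begin{proof}[Proof of Claim~\ref{cl:low}]
The claim is trivial if $k=0$ or $\E X=0$. Otherwise, let $Y$ be one batch sum divided by $k+1$. By Feige's inequality, $Y\le\E X$ with probability at least $1/13$. The mean of $Y$ is $\E X-\E X/(k+1)$, and its variance is at most $\Var X/(k+1)$. By Chebyshev's inequality, $\E X-Y$ exceeds the claimed error bound with probability at most $1/100$.

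By Hoeffding's inequality, at least $Q/26$ batches are of the first kind and fewer than $Q/26$ are of the second kind, except with probability
\[
e^{-2Q/26^2}+e^{-2Q(1/26-1/100)^2}\le2e^{-Q/700}.
\]
The $(Q/26)$-th smallest value then satisfies both inequalities.
\end{proof}

\subsection{Average error in estimating the Bellman operator}\label{app:error}

For a positive random variable $X$, let $\Ent X\coloneqq\E[X\log X]-\E X\log\E X$. The iterates may drop by a large amount during a short interval, so the entropy of a single increment does not control its variance well. The next lemma charges each large increment to the entropy of a longer interval.

\begin{lemma}[From entropies to variances]\label{lem:dyadic}
Let $X_1,\ldots,X_T$ be positive random variables with an arbitrary joint law, and let $X_I\coloneqq\sum_{t\in I}X_t$. If $R\le X_{(0,T]}\le2R$ always, then
\[
\sum_{I\in\I}\sqrt{\omega_I\Var X_I}\le12\sqrt{H^3R\sum_{I\in\I}\omega_I\Ent X_I}.
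\]
\end{lemma}
\begin{proof}
Write $\bar X_I=\E X_I$, and let $I^+$ be the dyadic parent of $I$. For a given outcome, call $I$ \emph{heavy} if $X_I>2\bar X_I$. The interval $(0,T]$ is never heavy. Taylor's theorem for $y\log y$ gives
\[
\Ent X_I\ge\E\,\frac{(X_I-\bar X_I)^2}{2\max\{X_I,\bar X_I\}}.
\]
Consequently,
\begin{equation}\label{eq:heavy}
\E\big[(X_I-\bar X_I)^2;\ I\text{ not heavy}\big]\le4\bar X_I\Ent X_I,\qquad\E[X_I;\ I\text{ heavy}]\le8\Ent X_I .
\end{equation}

Suppose $J$ is heavy, and let $I\in\I$ be the largest heavy dyadic interval containing $J$. Then $I^+$ is not heavy, so $X_J\le X_{I^+}\le2\bar X_{I^+}$. Hence $(X_J-\bar X_J)^2\le X_J^2\le2\bar X_{I^+}X_J$. It follows that
\[
\Var X_J\le4\bar X_J\Ent X_J+\sum_{I\in\I:\,I\supseteq J}2\bar X_{I^+}\,\E[X_J;\ I\text{ heavy}].
\]
Multiply by $\omega_J$, take square roots term by term, and sum over $J$:
\[
\sum_{J\in\I}\sqrt{\omega_J\Var X_J}\le\sum_{J\in\I}2\sqrt{\bar X_J\,\omega_J\Ent X_J}+\sum_{I\in\I}\sqrt{2\bar X_{I^+}}\sum_{J\in\I:\,J\subseteq I}\sqrt{\omega_J\,\E[X_J;\ I\text{ heavy}]}.
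\]
The intervals $J\subseteq I$ of one length partition $I$. By Cauchy--Schwarz and \eqref{eq:heavy}, they contribute at most $\sqrt{8\omega_I\Ent X_I}$ to the inner sum. There are at most $H$ lengths, and $\bar X_I\le\bar X_{I^+}$. The right side is therefore at most
\[
(2+4H)\sum_{I\in\I}\sqrt{\bar X_{I^+}\,\omega_I\Ent X_I}\le6H\sqrt{\sum_{I\in\I}\bar X_{I^+}}\ \sqrt{\sum_{I\in\I}\omega_I\Ent X_I}.
\]
Finally, $\sum_{I\in\I}\bar X_{I^+}=2H\bar X_{(0,T]}\le4HR$.
\end{proof}

We return to the experiment $(z,\xi,z')$ of Section~\ref{sec:markov}. A subscript $z$ on $\E$, $\Var$ or $\Ent$ denotes conditioning on $z$. The training data are fixed, so the statements below are deterministic facts about the functions computed in an accurate phase.

\begin{claim}[Variances and entropies along the optimal policy]\label{cl:variances}
Let $X_I\coloneqq W_I(s,\xi)+\omega_IR$. In an accurate phase,
\[
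\E\Var_z\big(B^\xi u(s)\big)\le16D\bar\lambda,\qquad\E\Ent_zX_I\le6H\bar\lambda\ \ \text{for }I\in\I,\qquad\E\Var_z(h_{x'})\le2R\bar\lambda .
\]
\end{claim}
\begin{proof}
Suppose that $X=X(z,\xi)$ and a function $f$ on $\X\times M$ take values in an interval on which $\psi$ is $\Lambda$-Lipschitz. Stationarity gives $\E\psi(f(z'))=\E\psi(f(z))$, and therefore
\begin{equation}\label{eq:jensen}
\E\big[\psi(X)-\psi(\E_zX)\big]\le\Lambda\big(\E|X-f(z')|+\E|\E_zX-f(z)|\big).
\end{equation}

For the first bound, take $X=B^\xi u(s)$, $f=u$ and $\psi(y)=y^2$. By \eqref{eq:anchored}, we can take $\Lambda=4D$, and $|\E_zX-f(z)|=|\lambda_x-\sigma_u(z)|\le\lambda_x+\sigma_u(z)$. By Claim~\ref{cl:slack}, the sum in parentheses in \eqref{eq:jensen} is at most $g^*+3\bar\lambda\le4\bar\lambda$.

For the second bound, let $I=(a,b]$. Take $X=X_I$, $f=v_a-v_b+\omega_IR$ and $\psi(y)=y\log\frac y{2R}-y$. The left side of \eqref{eq:jensen} is $\E\Ent_zX_I$. By Claim~\ref{cl:valid}, $X$ and $f$ take values in $[R/T,2R]$, where $|\psi'|\le\log(2T)\le H$. Both $(v_a,\lambda)$ and $(v_b,\lambda)$ are certificates, so Claim~\ref{cl:slack} gives
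\[
\E|X-f(z')|\le2g^*\le2\bar\lambda,\qquad\E|\E_zX-f(z)|=\E|\sigma_{v_b}(z)-\sigma_{v_a}(z)|\le4\bar\lambda .
\]

For the third bound, note that $v_T(x,o)=-h_x$. By \eqref{eq:basic} and the certificate inequality for $v_T$, we have $-(Ph)_x\le\bar Bv_T(x,o)\le-h_x+\lambda_x$. Using stationarity, $0\le h\le R$ and $\lambda\ge0$,
\[
\E\Var_z(h_{x'})=\sum_xp_x\big(h_x-(Ph)_x\big)\big(h_x+(Ph)_x\big)\le2R\bar\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:error}]
If $N_x=0$, every estimate $\low_{x,\omega}$ is zero. Then $e_t(x,s)\le3D+R$ and $e'_x\le R$. These states contribute $O(HDp_0)$ to $\mathcal E$.

Now let $N_x>0$. The estimate for $I$ enters $\widehat B_t$ for at most an $\omega_I$ fraction of the times $t<T$. Its error is at most $10\sqrt{\Var_zW_I/(\omega_I\nu_x)}+\E_zW_I/(\omega_I\nu_x)$. Also, $\sum_{I\in\I}\E_zW_I\le HR$. Adding the errors from steps 1 and 3 of the phase,
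\begin{equation}\label{eq:local}
\frac1T\sum_{t<T}e_t(z)+e'_x\le\frac{10\,S(z)}{\sqrt{\nu_x}}+\frac{3D+HR+R}{\nu_x},
\end{equation}
where
\[
S(z)\coloneqq\sqrt{\Var_z\big(B^\xi u(s)\big)}+\sum_{I\in\I}\sqrt{\omega_I\Var_zW_I}+\sqrt{\Var_z(h_{x'})}.
\]
The variables $X_I$ of Claim~\ref{cl:variances} are positive and additive over intervals, their total lies in $[R,2R]$, and $\Var_zX_I=\Var_zW_I$. We may thus apply Lemma~\ref{lem:dyadic} for each $z$. Together with Claim~\ref{cl:variances} and $\sum_{I\in\I}\omega_I=H$, this gives
\[
\E S(z)^2\le3\big(16D\bar\lambda+144H^3R\cdot6H^2\bar\lambda+2R\bar\lambda\big)=O(H^6D\bar\lambda).
\]
Average \eqref{eq:local} over $z\sim\mu$, restricted to the states with $N_x>0$. By Cauchy--Schwarz, the first term contributes at most $10\sqrt{\kappa\,\E S(z)^2}$. The second contributes $O(H^2D\kappa)$.
\end{proof}

\subsection{Collecting the samples}\label{app:collect}

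We apply Lemma~\ref{lem:quota} with failure probability $\delta/2$, and let $N_0$ be the corresponding value. Note that $mN_0$ is within the bound claimed for $N^*$. Put $\rho\coloneqq\eps/(4K_0HDm)$.

For a stationary oracle or a trajectory, split the observations into two consecutive halves of length $N'\coloneqq\lfloor N/2\rfloor$. Let $V_x^{(1)}$ and $V_x^{(2)}$ count the observations with source state $x$ in each half. For a stationary oracle, set $b\coloneqq1$. For a trajectory, set $b\coloneqq\tau\lceil\log_2(8/\rho)\rceil$. As in \cite{CT26}, $\tau$ is the first time $t\ge1$ at which the chain is within total variation distance $1/8$ of $p$ from every initial state. After $j\tau$ steps this distance is at most $2^{-j}$ \cite[Section 4.5]{LP17}. So in both models, the source states $y_1,y_2,\ldots$ satisfy
\begin{equation}\label{eq:mix}
\big|\Prob(y_{i+b}=x\mid y_1,\ldots,y_i)-p_x\big|\le\rho/8 .
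\end{equation}

\begin{lemma}[Two-sided visit counts]\label{lem:counts}
Let $L\coloneqq\log(8mb/\delta)$, and suppose $N'\ge50bL/\rho$. With probability at least $1-\delta/2$,
\[
\big|V_x^{(j)}-N'p_x\big|\le\tfrac12N'\max\{p_x,\rho\}\qquad\text{for all }x\in\X\text{ and }j\in\{1,2\}.
\]
\end{lemma}
\begin{proof}
Fix $x$ and a half, and let $r=\max\{p_x,\rho\}$. Set aside the first $b$ indices of the half, and divide the others into residue classes modulo $b$. In each class, apply Claim~\ref{cl:chernoff} with $\theta=1/8$ to the indicators of $y_i=x$, conditioning each on the source states up to time $i-b$. Let $A$ be the sum of these conditional probabilities over all classes. By \eqref{eq:mix}, $|A-N'p_x|\le N'\rho/8+b$ and $A\le\frac98N'r$. Except with probability $2be^{-L}$, we also have $|V_x^{(j)}-A|\le b+A/8+8bL$. In that case,
\[
\big|V_x^{(j)}-N'p_x\big|\le\tfrac{17}{64}N'r+10bL\le\tfrac12N'r .
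\]
A union bound over the $2m$ choices of $x$ and $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:oracle} and~\ref{th:trajectory}]
With a conditional oracle, take $N_x=\lfloor N/m\rfloor$. Then \eqref{eq:quota} holds whenever $N\ge2mN_0$.

In the other two models, suppose that
\begin{equation}\label{eq:length}
N'\ge12mN_0+\frac{50b}\rho\log\frac{8mb}\delta .
\end{equation}
The learner uses the first half to set the quotas. It takes $N_x\coloneqq\lfloor V_x^{(1)}/3\rfloor$ if $V_x^{(1)}\ge2N'\rho$, and $N_x\coloneqq0$ otherwise. It then runs the algorithm of Lemma~\ref{lem:quota} on the first $N_x$ observations with source $x$ in the second half. This requires no knowledge of $\tau$.

Assume the event of Lemma~\ref{lem:counts}, and note that $N'\rho\ge50$. If $N_x=0$, then $p_x<4\rho$, so $p_0\le4m\rho=\eps/(K_0HD)$. If $N_x>0$, then $p_x\ge\rho$, and
\[
N'p_x/12\le N_x\le N'p_x/2\le V_x^{(2)}.
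\]
Thus the second half fills every quota, and $\sum_{x:N_x>0}p_x/N_x\le12m/N'\le1/N_0$. This verifies \eqref{eq:quota}.

It remains to justify independence, for which we use the same construction as \cite{CT26}. For each $x$, draw in advance an infinite list of independent samples from $\D_x$, independently of the other lists and of the first half. Generate the second half by reading the next unused entry of the list of the current source state. This produces the correct law. Conditional on the first half, the quotas are fixed, and the first $N_x$ entries of the lists are independent samples. Whenever the quotas satisfy \eqref{eq:quota}, the algorithm run on these entries fails with probability at most $\delta/2$. On the event of Lemma~\ref{lem:counts}, they are exactly the samples the learner uses. The total failure probability is at most $\delta$.

For a stationary oracle, $b=1$, and the second term of \eqref{eq:length} is $O(mN_0)$ because $g_\eps\ge\eps$. For a trajectory, that term is $\widetilde O(\tau mD/\eps)$.
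\end{proof}

\end{document}
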